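# Utility and Fairness in Submodular Maximization: A Proof by Greedy Extension

Claude

*Autonomous unpublished manuscript*

## Abstract

Bicriteria Submodular Maximization (BSM) asks for $k$ items that serve a population well on average without neglecting any group. The main theorem of Wang, Li, Bonchi, and Wang approximates BSM with $k\ln(c/\varepsilon)$ items, where $c$ is the number of groups. Its proof merges the two objectives, bisects over decision problems, and imports an analysis of the Saturate algorithm.

We show that none of these steps is needed. It is enough to keep a fair set of $k$ items and extend it greedily for utility alone; the result fits the budget because $e<3$. We construct the fair set by a single greedy run, so the proof relies on no external theorem. It also gives better bounds on utility, fairness, size, and running time.

## 1 Introduction

A selection that is good for the average user can be useless to a minority. Wang et al. [11] introduced BSM to study this conflict for submodular utilities. The task is to maximize the average utility $f$ over sets of $k$ items, while keeping the utility $g$ of the worst-off group at a fraction $\tau$ of its optimum or higher. They showed that the constraint can force the utility down to an arbitrarily small fraction $\alpha^*$ of the unconstrained optimum. Their main result [11, Theorem 4.5] therefore competes with $\alpha^*$, and it allows $k\ln(c/\varepsilon)$ items to do so.

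Our starting point is that the conflict disappears at this budget. The fairness guarantee of [11] is measured against a set of only $k$ items, which their algorithm computes, evaluates, and discards. Keeping that set meets the guarantee at once. Another $k\ln\frac1{3\varepsilon}$ greedy items secure a fraction $1-3\varepsilon$ of the *unconstrained* optimal utility, and
$$k+k\ln\frac1{3\varepsilon}=k\ln\frac{e}{3\varepsilon}<k\ln\frac1\varepsilon .$$

**Contributions & Roadmap.** After reviewing earlier work (Section 2) and stating the theorem (Section 3), we prove it in two steps.

1. The calculation above replaces the decision problem, the merged objective, the error-propagation lemma, and the bisection of [11] (Section 4.1).
2. One induction replaces the guarantee for Saturate, which [11] cites without proof. The corresponding algorithm never guesses the optimum (Section 4.2).

In the notation of Section 3, the resulting bounds are as follows.

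| | Wang et al. [11] | This paper |
|---|---|---|
| $f(S)/\mathtt{OPT}_f$ | $(1-3\varepsilon-\varepsilon_f)\alpha^*$ | $1-3\varepsilon$ |
| $g(S)/\mathtt{OPT}_g$ | $(1-2\varepsilon-\varepsilon_g)\tau$ | $1-\varepsilon_g$ |
| Size | $k\ln\frac c\varepsilon$ | $\max\{k,\lceil k\ln\frac1\varepsilon\rceil\}$ |
| Time | $O(nmk\log^2\frac{cm}{\alpha^*\varepsilon})$ | $O(nmk\log\frac c\varepsilon)$ |

## 2 Related Work

**Submodular Maximization (SM).** Nemhauser, Wolsey, and Fisher [6] showed that each greedy step closes a $1/k$ fraction of the remaining gap to the optimum. Our Lemma 4.1 is their argument, reproved for completeness. The resulting trade-off between size and accuracy is classical; see Feldman and Kuhnle [3].

**Robust Submodular Maximization (RSM).** Saturate, due to Krause et al. [5], maximizes the minimum of several submodular functions by guessing a level, truncating each function there, and running the greedy algorithm on the sum. Anari et al. [1] and Nguyen and Thai [7] analyze this truncation for real-valued functions, and [11] relies on [7]. We borrow the truncation, but only in the analysis.

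The closest precedent for our way of avoiding the guess is the randomized algorithm of Spaeh and Miyauchi [9], which maximizes the target level in each round by a linear program. Our rule is deterministic and only sorts. It rests on the standard duality between truncated sums and sums of order statistics; see, e.g., Ogryczak and Tamir [8].

**Submodular Optimization with More Than One Objective.** Dividing a budget among objectives is a familiar idea [4; 10, Section 2.2]. The nearest relative of our extension step is BSM-TSGreedy, the first algorithm of [11], which also serves fairness first and utility second. It stops at $k$ items, and its utility guarantee can vanish. For the larger budget, [11] turns to a Saturate-type method, as does the later work of Fazzone et al. [2] on Pareto-optimal solutions. Our observation is that the two-stage approach already gives a stronger guarantee at that budget. We know of no other proof of the theorem than the one in [11].

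## 3 Problem Statement

There are $n$ items, forming a set $V$, and $m$ users, partitioned into nonempty groups $U_1,\dots,U_c$. User $u$ has a monotone submodular utility $f_u:2^V\to\mathbb R_{\ge0}$ with $f_u(\emptyset)=0$. Oracle calls and numerical operations take unit time. Put
$$f(S)=\frac1m\sum_{u}f_u(S),\qquad f_i(S)=\frac1{|U_i|}\sum_{u\in U_i}f_u(S),\qquad g(S)=\min_{i\in[c]}f_i(S).$$
The functions $f$ and $f_i$ are monotone and submodular, and $g$ is monotone. Fix $k\in[n]$, and let $\mathtt{OPT}_f$ and $\mathtt{OPT}_g$ be the maxima of $f$ and $g$ over sets of size $k$. Ratios involving these optima presuppose that they are positive. We write $S+v$ for $S\cup\{v\}$ and $x^+$ for $\max\{x,0\}$.

**Problem 1 (BSM [11]).** Given $\tau\in[0,1]$, maximize $f(S)$ subject to $|S|=k$ and $g(S)\ge\tau\,\mathtt{OPT}_g$.

Let $S^*$ be an optimal solution, and let $\alpha^*=f(S^*)/\mathtt{OPT}_f\in(0,1]$. A set $S$ is *$(\alpha,\beta)$-approximate* if $f(S)\ge\alpha\,\mathtt{OPT}_f$ and $g(S)\ge\beta\tau\,\mathtt{OPT}_g$.

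The theorem refers to two auxiliary sets of at most $k$ items. One is the greedy solution $S_f$ for $f$. The other is an approximate maximizer $S_g$ of $g$, which we call the *seed*. Their relative errors $\varepsilon_f,\varepsilon_g\in[0,1]$ are defined by
$$f(S_f)=(1-\varepsilon_f)\,\mathtt{OPT}_f,\qquad g(S_g)=(1-\varepsilon_g)\,\mathtt{OPT}_g .$$
In [11], the seed is compared with the best set of $O(k/\log(cm))$ items, with an unspecified constant. To make this explicit, let $r$ be the largest integer in $[k]$ with
$$c\,(1-1/r)^k\le 1/m. \tag{1}$$
The value $r=1$ always qualifies, and $r\ge\lfloor k/\ln(cm)\rfloor$ whenever $cm\ge3$. Let $\widehat{\mathtt{OPT}}_g$ be the maximum of $g$ over sets of size $r$.

**Theorem 3.1** (Wang et al. [11, Theorem 4.5]). *Let $\varepsilon\in(0,1)$. In time $O\big(nmk\log^2\frac{cm}{\alpha^*\varepsilon}\big)$, one can compute a seed and a $\big((1-3\varepsilon-\varepsilon_f)\alpha^*,\,1-2\varepsilon-\varepsilon_g\big)$-approximate solution of size at most $L=\lceil k\ln\frac c\varepsilon\rceil$, where*
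$$\varepsilon_f\le\frac1e,\qquad \varepsilon_g\le1-\Big(1-\frac1m\Big)\frac{\widehat{\mathtt{OPT}}_g}{\mathtt{OPT}_g}. \tag{2}$$

For $\varepsilon\ge1/2$, neither approximation factor is positive, so we assume $\varepsilon<1/2$ throughout. Our wording differs from the printed statement in three respects.

- **A sign.** The printed bound is $\varepsilon_g\le1-\frac1m-\widehat{\mathtt{OPT}}_g/\mathtt{OPT}_g$. This cannot hold: if every $f_u(S)=\min\{1,|S|\}$, it gives $\varepsilon_g<0$. The proof in [11] derives it from $g(S_g)\ge(1-\frac1m)\widehat{\mathtt{OPT}}_g$, which is exactly the bound in (2).
- **Rounding.** In [11], $k\ln\frac c\varepsilon$ is a number of loop iterations, so we round it up. For $c,k\ge2$, our solution meets the unrounded bound as well.
- **The algorithm.** The statement in [11] names their algorithm, BSM-Saturate. We obtain the guarantee with a simpler one. Appendix A, which the main proof does not use, verifies it for their search procedure too.

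## 4 Algorithms

We first extend an arbitrary seed (Section 4.1), then construct a good seed (Section 4.2), and finally deduce Theorem 3.1 (Section 4.3). Submodularity enters only through the following inequality.

**Lemma 4.1.** *Let $\phi$ be monotone and submodular, and let $T\ne\emptyset$ satisfy $\phi(T)\ge\lambda$. For every $S\subseteq V$,*
$$\frac1{|T|}\sum_{v\in T}\big(\lambda-\phi(S+v)\big)^+\le\Big(1-\frac1{|T|}\Big)\big(\lambda-\phi(S)\big)^+ .$$

*Proof.* Put $\delta=(\lambda-\phi(S))^+$ and $x_v=\phi(S+v)-\phi(S)\ge0$. Submodularity and monotonicity give $\sum_{v\in T}x_v\ge\phi(S\cup T)-\phi(S)\ge\delta$. Hence $\sum_{v\in T}\min\{\delta,x_v\}\ge\delta$, since either one term equals $\delta$ or no term is truncated. Now average the identity $(\lambda-\phi(S+v))^+=\delta-\min\{\delta,x_v\}$ over $v\in T$. ∎

### 4.1 The Greedy Extension Algorithm for BSM

Adding items never hurts a group. Once the seed is in the solution, we can therefore ignore fairness.

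> **Algorithm 1: BSM-Extend**
>
> **Input:** a seed $S_g$ with $|S_g|\le k$, and $\varepsilon$.
> 1. Set $S\gets S_g$ and $\ell\gets\max\{0,\lceil k\ln\frac1{3\varepsilon}\rceil\}$.
> 2. Repeat $\ell$ times: add to $S$ an item $v\in V$ maximizing $f(S+v)$.
> 3. Return $S$.

**Theorem 4.2.** *For any seed, Algorithm 1 runs in $O(nmk\log\frac1\varepsilon)$ time and returns a set $S$ with*
$$f(S)\ge(1-3\varepsilon)\,\mathtt{OPT}_f,\qquad g(S)\ge g(S_g),\qquad |S|\le\max\{k,\lceil k\ln\tfrac1\varepsilon\rceil\}.$$

*Proof.* Apply Lemma 4.1 with $\phi=f$, $\lambda=\mathtt{OPT}_f$, and a $k$-set $T$ attaining $\lambda$. The greedy item is at least as good as every item of $T$, so after $\ell$ steps
$$\mathtt{OPT}_f-f(S)\le e^{-\ell/k}\,\mathtt{OPT}_f. \tag{3}$$
Our choice of $\ell$ gives $e^{-\ell/k}\le3\varepsilon$. Monotonicity gives $g(S)\ge g(S_g)$. The size is at most $k+\ell=\max\{k,\lceil k\ln\frac e{3\varepsilon}\rceil\}$, and $e<3$. Each step takes $O(nm)$ time. ∎

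In particular, one may use the very seed that [11] obtains from Saturate. The value of $\varepsilon_g$ is then the same as theirs on every instance. A reader who grants the analysis of Saturate, as [11] does, can skip to Section 4.3.

### 4.2 The Sorted Greedy Algorithm for the Seed

Greedy selection on $g$ itself can fail, because every single item may leave some group with nothing. We instead use a score that overlooks a number of poorly served groups, and we let this allowance shrink geometrically.

Let $\sigma_j(S)$ be the sum of the $j$ smallest values among $f_1(S),\dots,f_c(S)$, with $\sigma_0(S)=0$. Put $d_0=c$, and for $t\ge1$ define
$$d_t=\Big(1-\frac1r\Big)d_{t-1},\qquad h_t(S)=\min_{j\in[c]:\ j>d_t}\ \frac{\sigma_j(S)}{j-d_t}.$$
The minimum is over a nonempty set because $d_t<c$.

> **Algorithm 2: SortedGreedy**
> 1. Set $S_0\gets\emptyset$.
> 2. For $t=1,\dots,k$: set $S_t\gets S_{t-1}+v$, where $v\in V$ maximizes $h_t(S_{t-1}+v)$.
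> 3. Return $S_g=S_k$.

**Example 4.3.** Take two groups and two candidate sets with group utilities $(0,9)$ and $(2,3)$. When $d_t=3/2$, the scores are $18$ and $10$, so total utility decides. When $d_t=1/2$, they are $0$ and $10/3$, so the balanced set wins.

**Theorem 4.4.** *Algorithm 2 runs in $O(nk(m+c\log c))$ time and returns a set $S_g$ of at most $k$ items with $g(S_g)\ge(1-\frac1m)\,\widehat{\mathtt{OPT}}_g$.*

*Proof.* Let $T$ be an $r$-set with $g(T)=\lambda:=\widehat{\mathtt{OPT}}_g$. Consider the total shortfall
$$D(S):=\sum_{i\in[c]}\big(\lambda-f_i(S)\big)^+=\max_{0\le j\le c}\big(j\lambda-\sigma_j(S)\big),$$
where the equality holds because the positive terms come from the smallest values $f_i(S)$. The inequality $j\lambda-\sigma_j(S)\le d_t\lambda$ is automatic for $j\le d_t$. Rearranging it for $j>d_t$ shows that, for $t\ge1$,
$$D(S)\le d_t\lambda\iff h_t(S)\ge\lambda. \tag{4}$$

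We show by induction that $D(S_t)\le d_t\lambda$. Equality holds for $t=0$. For $t\ge1$, sum Lemma 4.1 over $\phi=f_1,\dots,f_c$ to find $v\in T$ with
$$D(S_{t-1}+v)\le(1-1/r)\,D(S_{t-1})\le d_t\lambda .$$
The greedy choice and (4) give $h_t(S_t)\ge h_t(S_{t-1}+v)\ge\lambda$, and (4) then gives $D(S_t)\le d_t\lambda$. At $t=k$, we conclude from (1) that $\lambda-g(S_k)\le D(S_k)\le\lambda/m$.

Each of the $nk$ scores takes $O(m)$ time to evaluate the groups and $O(c\log c)$ time to sort them. ∎

### 4.3 Proof of Theorem 3.1

Compute the seed by Algorithm 2. Theorem 4.4 is the bound on $\varepsilon_g$ in (2). Inequality (3) holds for any number of steps from any starting set, so $k$ steps from $\emptyset$ give $\varepsilon_f\le1/e$.

If $c\ge2$, run Algorithm 1. Its output has $f(S)\ge(1-3\varepsilon)^+\,\mathtt{OPT}_f$ and $g(S)\ge(1-\varepsilon_g)\,\mathtt{OPT}_g$. These imply the required factors because $\alpha^*,\tau\le1$. Its size is at most $L$ because $c/\varepsilon>e$. When also $k\ge2$, we have $k\ln c>1$, so the size is at most $k\ln\frac c\varepsilon$ without rounding.

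If $c=1$, then $f=g$. By (3), $L$ greedy steps from $\emptyset$ reach a fraction $1-\varepsilon$ of both optima.

Since $c\le m$, the total time in either case is $O(nmk\log\frac c\varepsilon)$, which is within the stated bound. ∎

## 5 Conclusions and Future Work

The main guarantee for BSM follows from two consecutive greedy runs, neither of which uses $\tau$ or $\alpha^*$. With $k\ln(c/\varepsilon)$ items, the two objectives can be served one after the other. Our argument does not address the experiments of [11], where BSM-Saturate is limited to $k$ items and the conflict between the objectives is real. It would be interesting to determine the best trade-off at budgets only slightly above $k$.

## Appendix A: The Search Procedure of BSM-Saturate

For completeness, we derive the guarantee for the procedure of [11] from Lemma 4.1. This is a condensed form of their argument.

Given $S_f$ and any seed $S_g$, the procedure uses the function
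$$F_\alpha(S)=\min\Big\{1,\frac{f(S)}{\alpha f(S_f)}\Big\}+\frac1c\sum_{i\in[c]}\min\Big\{1,\frac{f_i(S)}{\tau g(S_g)}\Big\},$$
where a minimum with a zero denominator is read as $1$. It starts from $[a,b]=[0,1]$. While $a<(1-\varepsilon)b$, it tests $\alpha=(a+b)/2$ by taking $L$ greedy steps on $F_\alpha$ from $\emptyset$. If the resulting set has $2-F_\alpha(S)\le2\varepsilon/c$, it accepts the set and puts $a\gets\alpha$. Otherwise it puts $b\gets\alpha$. It returns the last accepted set.

If $\alpha\le\alpha^*$, every minimum equals $1$ at $S^*$. By Lemma 4.1 with $T=S^*$, applied to each term, every greedy step multiplies $2-F_\alpha$ by at most $1-1/k$. The test therefore accepts, and so $b\ge\alpha^*$ throughout. As $b-a$ halves each time, the search ends within $\lceil\log_2\frac1{\alpha^*\varepsilon}\rceil$ tests, with $a\ge(1-\varepsilon)\alpha^*>0$.

Each minimum has weight at least $1/c$, so each is at least $1-2\varepsilon$ at the returned set $S$. Thus
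$$f(S)\ge(1-2\varepsilon)(1-\varepsilon)(1-\varepsilon_f)\,\alpha^*\,\mathtt{OPT}_f,\qquad g(S)\ge(1-2\varepsilon)(1-\varepsilon_g)\,\tau\,\mathtt{OPT}_g .$$
These imply the factors in Theorem 3.1. Each test takes $O(nmL)$ time. With the seed from Algorithm 2, the bounds (2) and the total running time follow as well.
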